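# A SHORT PROOF OF LOCAL CONVERGENCE FOR INEXACT NEWTON METHODS UNDER AFFINE INVARIANT HYPOTHESES ON THE SECOND DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Argyros's local convergence theorem for inexact Newton methods in Banach spaces, with the same radius and error bounds. The operator is twice continuously differentiable near a nonsingular zero, its second derivative satisfies a Hölder condition centered there, and the affine invariant forcing terms are at most $c<1$. The proof rests on one inequality, obtained by differentiating the tangent approximation with respect to its base point. No norm of an inverse operator is estimated. For Hölder exponent one, an example shows that the error bound is attained and that the radius cannot be enlarged in general.

*Mathematics Subject Classification*: 65J15, 65H10.

*Key words and phrases*: inexact Newton method, Banach space, affine invariance, forcing sequence, radius of convergence.

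## 1. Introduction

Let $E_1,E_2$ be Banach spaces, and let $x^*$ solve

$$F(x)=0, \tag{1}$$

where $F$ is a twice continuously Fréchet-differentiable map from the open ball $U(x^*,r)\subseteq E_1$ into $E_2$. We assume throughout that $F'(x^*)$ has a bounded inverse and that, for some $\lambda\in[0,1]$, $b,m\ge0$ and all $x\in U(x^*,r)$,

$$\|F'(x^*)^{-1}F''(x^*)\|\le b,\qquad \|F'(x^*)^{-1}[F''(x)-F''(x^*)]\|\le m\|x-x^*\|^\lambda. \tag{2}$$

This covers the class $P_\lambda(r)$ of [1], where the least such constants are written $b(x^*)$ and $m_\lambda(x^*)$.

An *inexact Newton method* with forcing terms $c_n\ge 0$ passes from $x_n$ to any point $x_{n+1}$ for which

$$F'(x_n)(x_{n+1}-x_n)=-F(x_n)+r_n \tag{3}$$

with a residual $r_n$ satisfying

$$\|F'(x_n)^{-1}r_n\|\le c_n\|F'(x_n)^{-1}F(x_n)\|. \tag{4}$$

These methods were introduced by Dembo, Eisenstat and Steihaug [3], and the affine invariant test (4) was used by Ypma [8]. Argyros [1, Theorem 1] obtained an explicit radius of convergence and error bound under (2). His proof first bounds $\|F'(x)^{-1}F'(x^*)\|$ by means of an integral formula. It uses that bound to transfer both constants in (2) from $x^*$ to $x$, and then estimates the Newton error by a second integral formula.

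Later work uses averaged Lipschitz conditions [2], [7] or majorant functions [4], [5]. In finite dimensions, the convergence assertion of [1] also follows from the more general result of Ferreira and Gonçalves [5, Theorem 4]. That route converts a bound on $F''$ into a majorant condition on $F'$. It then bounds the inverse, the linearization error and the Newton step in turn [5, Lemmas 17 and 10–12].

Here one integration replaces these steps. It shows that the tangent approximation $y\mapsto F(x)+F'(x)(y-x)$, once normalized, is close to the identity on the whole space. At the Newton point the tangent approximation vanishes, and the error bound can be read off.

Differentiation with respect to the base point is the classical device for deriving Taylor's remainder. That a bound on the norm of $F''$ suffices is already visible in [5, Lemma 17]. The closing triangle inequality and induction are the usual ones [1], [8]. Our contribution is the shorter passage from (2) to the Newton error.

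## 2. Convergence analysis

For $t\ge0$ put

$$A(t)=bt+\frac{m\,t^{\lambda+1}}{\lambda+1},\qquad B(t)=\frac{bt}{2}+\frac{m\,t^{\lambda+1}}{\lambda+2}. \tag{5}$$

Let $\bar r_0$ be the positive solution of $A(t)=1$, with $\bar r_0=\infty$ if $b=m=0$, and let $\bar r_1=\min\{r,\bar r_0\}$. Since $A$ and $B$ are nonnegative and nondecreasing, so is

$$q(t)=\frac{B(t)}{1-A(t)}\qquad(0\le t<\bar r_0). \tag{6}$$

**Lemma 1.** *If $t=\|x-x^*\|<\bar r_1$, then $F'(x)$ has a bounded inverse, and the Newton point $G(x)=x-F'(x)^{-1}F(x)$ satisfies $\|G(x)-x^*\|\le q(t)\,t$.*

*Proof.* Translating and replacing $F$ by $F'(x^*)^{-1}F$, we may assume $x^*=0$ and $F'(0)=I$. Then $\|F''(z)\|\le b+m\|z\|^\lambda$ by (2). For every $y\in E_1$,

$$\frac{d}{d\tau}\big[F(\tau x)+F'(\tau x)(y-\tau x)\big]=F''(\tau x)(x,\,y-\tau x).$$

The bracket equals $y$ at $\tau=0$, so

$$\|F(x)+F'(x)(y-x)-y\|\le\int_0^1(b+m\tau^\lambda t^\lambda)\,t\,(\|y\|+\tau t)\,d\tau=A(t)\|y\|+B(t)\,t. \tag{7}$$

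Replace $y$ by $ky$, divide by $k$ and let $k\to\infty$. This gives $\|F'(x)-I\|\le A(t)<1$, so $F'(x)$ is invertible by the Neumann series. For $y=G(x)$, inequality (7) reads $\|y\|\le A(t)\|y\|+B(t)\,t$, which is the assertion. ∎

We can now prove the main theorem of [1].

**Theorem 1.** *Let $F$ be as in Section 1. If $x_n\in U(x^*,\bar r_1)$, then a point $x_{n+1}$ satisfying* (3) *and* (4) *exists, and every such point obeys*

$$\|x_{n+1}-x^*\|\le d_n\|x_n-x^*\|,\qquad d_n=c_n+(1+c_n)\,q(\|x_n-x^*\|). \tag{8}$$

*Suppose also that $c_n\le c<1$ for all $n$, and put*

$$g(t)=\frac{m(2\lambda+3-c)}{(\lambda+1)(\lambda+2)}\,t^{\lambda+1}+\frac{b(3-c)}2\,t+c-1. \tag{9}$$

(a) *The function $g$ has a unique positive zero $\bar r_2$, unless $b=m=0$, in which case we set $\bar r_2=\infty$. For $0\le t<r^*=\min\{\bar r_1,\bar r_2\}$ we have $g(t)<0$ and $A(t)<1$.*

(b) *If $x_0\in U(x^*,r^*)$, then the iterates are well defined and remain in $U(x^*,r^*)$, and*

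$$d_n\le d=c+(1+c)\,q(\|x_0-x^*\|)<1,\qquad \|x_n-x^*\|\le d^{\,n}\|x_0-x^*\|\to0. \tag{10}$$

*Proof.* Take $x^*=0$ and write $t_n=\|x_n\|$. By Lemma 1 the point $y=G(x_n)$ exists. Conditions (3) and (4) say exactly that $\|x_{n+1}-y\|\le c_n\|x_n-y\|$. Thus $x_{n+1}=y$ is admissible, and every admissible point satisfies

$$t_{n+1}\le\|y\|+c_n(t_n+\|y\|)\le d_nt_n .$$

This proves (8).

We have $g(0)<0$. Unless $b=m=0$, the continuous function $g$ increases strictly to $\infty$. Together with the definition of $\bar r_1$, this gives (a).

By (5) and (9), $g=(1+c)B-(1-c)(1-A)$. Hence $t_0<r^*$ implies

$$d-1=\frac{g(t_0)}{1-A(t_0)}<0 .$$

If $t_n\le t_0$, then $d_n\le d$ because $q$ is nondecreasing, so $t_{n+1}\le dt_n\le t_0$ by (8). Induction gives (b). ∎

Lemma 1 also yields the known residual criteria for rates of convergence ([3], [8], [1, Theorem 2]).

**Theorem 2.** *Let $F$ be as in Section 1, and let $\{x_n\}$ satisfy* (3) *and converge to $x^*$, with $x_n\ne x^*$. For large $n$ put*

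$$t_n=\|x_n-x^*\|,\qquad \rho_n=\|F'(x_n)^{-1}r_n\|,\qquad \sigma_n=\|F'(x_n)^{-1}F(x_n)\|.$$

(a) *$t_{n+1}=o(t_n)$ if and only if $\rho_n=o(\sigma_n)$.*

(b) *For $1\le p\le2$, $t_{n+1}=O(t_n^p)$ if and only if $\rho_n=O(\sigma_n^p)$.*

(c) *For $1<p\le2$, $\limsup t_n^{1/p^n}<1$ if and only if $\limsup\rho_n^{1/p^n}<1$.*

*Proof.* The numbers $\sigma_n$ and $\rho_n$ are the distances from $G(x_n)$ to $x_n$ and $x_{n+1}$. Since $q(t)=O(t)$ as $t\to0$, Lemma 1 gives

$$\sigma_n=t_n+O(t_n^2),\qquad \rho_n=t_{n+1}+O(t_n^2).$$

This proves (a), (b) and the "only if" part of (c).

Conversely, let $\rho_n\le\gamma^{p^n}$ for large $n$, where $0<\gamma<1$. Then $u_n=\max\{t_n,\gamma^{p^{n-1}}\}$ tends to zero and eventually satisfies $u_{n+1}\le Ku_n^p$ for some $K\ge1$. So $v_n=K^{1/(p-1)}u_n$ satisfies $v_{n+1}\le v_n^p<1$ from some index $N$ on. Hence $t_n\le v_N^{\,p^{n-N}}$ for $n\ge N$. ∎

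## 3. Applications

**Remark 1.** Theorem 1 has the radii and constants of [1, Theorem 1]. The function $h$ of [1] is $A-1$, and its $q(x)$ is our $q(\|x-x^*\|)$. We read $q(x)$ as $q(x_n)$ in formula (25) of [1], and $s$ as $\lambda$ in formula (29).

Our statement also accounts for two degenerate cases passed over there. If $b=m=0$, then $F$ is affine and $g$ has no zero. The factor $d$ lies in $(0,1)$, as stated in [1], except when $c=0$ and either $x_0=x^*$ or $b=m=0$. In that case $d=0$ and $x_1=x^*$.

**Remark 2.** Condition (2) enters only through (7). Both theorems therefore remain true, with the same proofs, if (2) is replaced by the weaker radial bound

$$\|F'(x^*)^{-1}F''(x)(x-x^*,\,\cdot\,)\|\le b\|x-x^*\|+m\|x-x^*\|^{\lambda+1}\qquad(x\in U(x^*,\bar r_1)).$$

Cycling iterations are the customary way to show that a radius is optimal under conditions on $F'$ (see [4], [6]). The following example does this under (2) when $\lambda=1$.

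**Example.** Let $\lambda=1$, $b+m>0$ and $c_n=c\in[0,1)$. Take $E_1=E_2=\mathbb R^3$ with the $\ell^1$ norm, coordinates $\xi_i$ and unit vectors $e_i$, where indices are read modulo 3. Define

$$F(\xi)=\xi+\sum_i\big[\varphi(\xi_i)-\xi_{i+1}\varphi'(\xi_i)\big]e_{i+1},\qquad \varphi(t)=\frac{bt^2}{2}+\frac{mt^3}{6}.$$

Then $F(0)=0$, $F'(0)=I$, and

$$F''(\xi)(e_i,e_i)=[b+m(\xi_i-\xi_{i+1})]e_{i+1},\qquad F''(\xi)(e_i,e_{i+1})=-(b+m\xi_i)e_{i+1}.$$

The norm of a bilinear map on this space is the largest norm of its values at the pairs $(e_i,e_j)$. So (2) holds with $x^*=0$ for every $r$.

Let $x_n=te_i$ with $0<t<\bar r_0$. Since $\varphi'(t)=A(t)$ and $t\varphi'(t)-\varphi(t)=tB(t)$, we find

$$F'(x_n)x_n-F(x_n)=tB(t)e_{i+1},\qquad F'(x_n)e_{i+1}=(1-A(t))e_{i+1}.$$

Hence $G(x_n)=q(t)\,t\,e_{i+1}$ and $\|x_n-G(x_n)\|=(1+q(t))\,t$. The point

$$x_{n+1}=[c+(1+c)q(t)]\,t\,e_{i+1}$$

therefore satisfies (4) with equality. Starting from $x_0=te_1$ with $0<t\le\bar r_2$, these choices give equality in (8) at every step.

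Finally, $g(\bar r_0)=(1+c)B(\bar r_0)>0$, so $\bar r_2<\bar r_0$, and $r^*=\bar r_2$ whenever $r>\bar r_2$. At $t=\bar r_2$ we have $c+(1+c)q(t)=1$. The iterates then cycle through $r^*e_1,\ r^*e_2,\ r^*e_3$ and do not converge. Thus, for $\lambda=1$, the number $\bar r_2$ cannot be replaced by a larger one that depends only on $b$, $m$ and $c$ and is valid in all Banach spaces.
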